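# The Optimal Convergence Order of $N$-State Observers for a Class of Nonlinear Systems with Sampled Output

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kreisselmeier's regression extension lets an estimator of fixed dimension converge as fast as desired once enough data have been collected. Yi, Ortega, Choi and Nam carried it over to the time-varying flux of a motor by means of a "virtual invariant manifold". We determine what remains of this property when the state dynamics are nonlinear. We consider smooth control-affine systems of dimension $n\ge2$ with a continuously measured input and a sampled scalar output. We assume that the state evolves in a compact convex set, that any $n$ consecutive samples determine it uniformly, and that a Lie bracket rank condition holds. The best error bound that an observer with $N$ states can guarantee after $k$ samples is then doubly exponential, of the form $\exp(-as^k)$, and for large $N$ the supremum of the achievable orders $s$ is
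$$s_N=\big((n-1)!\,N\big)^{\frac{2}{n(n-1)}}+O(1).$$
The limit holds for all gains and for arbitrary computations at the sampling instants, provided that the motion of the observer between samples depends continuously on the input. An explicit globally convergent observer attains it up to the $O(1)$ term. For a forced Duffing oscillator with sufficiently fast position sampling, $N-4\le s_N\le N$ for large $N$.

## 1 Introduction

An observer should have a short transient and a small number of states. For a constant unknown in a linear regression, Kreisselmeier's regression extension (KRE) [9] meets both demands. A fixed number of filters summarizes the past exactly, so that after one window of excitation the convergence rate can be raised at will by increasing a gain.

Yi, Ortega, Choi and Nam [16] applied this idea to the flux of the interior permanent magnet synchronous motor, in order to remove the small adaptation gain required in [14]. Since the flux moves, the stored data must be moved with it. Their device is a virtual invariant manifold $Y=Q\tilde x+\xi$, which relates the filter states $(Q,Y)$ and the estimation error $\tilde x$ through a residual $\xi$ that appears only in the analysis. The transport is easy in their problem because the flux is the integral of a measured signal. It is natural to ask whether arbitrarily fast convergence with a fixed number of states survives when the transport is nonlinear and, if not, how much speed a given number of states can buy.

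Positive answers are known under structural assumptions. Exact reconstruction after one window is possible when the dynamics are affine in the unmeasured state [7], and a recent KRE design covers state-affine systems with polynomial outputs [17]. Inertial preintegration relies on a similar exact summary of the input [15]. In discrete time a window of data is a finite vector, to which Newton's method can be applied [13]. For other nonlinear systems there are exponentially convergent designs, with sampled outputs [8], or with an assignable rate for differentially observable autonomous systems with continuous outputs [1]. On the negative side, exact finite-dimensional stochastic filters need not exist [6]. We are not aware of a published result that gives the best possible speed of a nonlinear observer as a function of its dimension.

In this paper we obtain such a result for systems whose input varies between the samples of a scalar output. Under the boundedness, excitation and nonlinearity assumptions of Section 3, the number of correct digits can be multiplied by a factor $s$ at every sample, and the number of states that is necessary and sufficient for this is
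$$\big(1+o(1)\big)\,\frac{s^{n(n-1)/2}}{(n-1)!}\qquad(s\to\infty).$$
Thus every exponential rate can be exceeded, but no choice of gains makes the transient arbitrarily short. The exponent $n(n-1)/2$ reflects the shape of the uncertainty. The optimal observer confines the state to a curved box with sides $\varepsilon,\varepsilon^s,\dots,\varepsilon^{s^{n-1}}$, and it stores only the Taylor coefficients that are visible on this box.

Several ingredients come from elsewhere. The question of optimal order is classical for root-finding iterations [11]. Our observer combines the virtual manifold of [16] with Taylor propagation of flows [3], triangular weighted coordinates like those of sub-Riemannian geometry [2], and a zooming grid as in [12]. The impossibility proof iterates a topological argument in the spirit of nonlinear widths [4], using a theorem of Dybowski and Górka [5].

**Nomenclature**

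| Symbol | Meaning |
|---|---|
| $\varphi_{t,t'}$ | Flow of the system from time $t'$ to time $t$ |
| $p$-jet | Taylor polynomial of degree $p$ |
| $\xi^\alpha$, $\alpha\cdot w$ | $\prod_i\xi_i^{\alpha_i}$ and $\sum_i\alpha_iw_i$, for nonnegative integers $\alpha_i$ |
| $C$ | Constants that depend only on the system and on $s$ |

## 2 System Model and Observer Problem Formulation

Consider the system
$$\dot x=f(x,u):=f_0(x)+\sum_{j=1}^m u_jf_j(x),\qquad y_k=h_k(x(k\tau)),\quad k=0,1,\dots\tag{1}$$
with $x\in\mathbb R^n$, $n\ge2$, and $y_k\in\mathbb R$. The input is piecewise continuous, satisfies $|u|\le1$, and is measured at all times. The maps $f_j$ and $h_k$ are $C^\infty$. The sequence $h_k$ is periodic in $k$, possibly constant, and is extended periodically to negative $k$. Except in Section 5, time is scaled so that $\tau=1$.

An *$N$-state observer* is a system
$$\dot z=F(t,z,u)\ \ \text{between samples},\qquad z(k)=G(k,z(k^-),y_k),\qquad \hat x=H(t,z),\tag{2}$$
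with $z\in\mathbb R^N$ and $z(0^-)$ chosen by the designer. The maps $G$ and $H$ are arbitrary, and may be discontinuous or defined by optimization. We require only that, from each state $z(k)$ that can occur, the differential equation has a unique solution on $[k,k+1]$ for every input, and that $z((k+1)^-)$ depends continuously on $u$ in the supremum norm.

The observer *has order* $s>1$ on a set $\mathcal X$ if there are $a,M>0$ such that
$$|\hat x(t)-x(t)|\le M\exp(-a\,s^{t}),\qquad t\ge0,\tag{3}$$
for all inputs and all $x(0)\in\mathcal X$.

**Observer Speed Problem.** Determine the supremum $s_N$ of the orders of all $N$-state observers, with $s_N:=1$ if there is none. $\square$

## 3 Assumptions and Preliminary Results

Let $\mathfrak g$ be the smallest linear space of vector fields that contains $f_1,\dots,f_m$ and is closed under Lie brackets with $f_0,\dots,f_m$. This is the strong accessibility algebra of (1).

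**Assumption 1** (*Boundedness*). The set $\mathcal X$ is compact and convex, has nonempty interior, and is forward invariant for all inputs.

**Assumption 2** (*Excitation*). There is $\delta>0$ such that any two solutions $x,x'$ in $\mathcal X$ with the same input satisfy, for all $k$,
$$\sum_{j=k}^{k+n-1}|h_j(x(j))-h_j(x'(j))|^2\ge\delta^2|x(k)-x'(k)|^2 .$$

This implies $\nabla h_k\ne0$ on $\mathcal X$, so the level sets of $h_k$ are hypersurfaces there.

**Assumption 3** (*Nonlinearity*). Let $c\in\mathcal X$ and let $S$ be the level set of any $h_k$ through $c$. For every $p$, each $p$-jet at $c$ of a map $S\to\mathbb R^n$ is the $p$-jet of $X|_S$ for some $X\in\mathfrak g$.

**Remark 1.** For $\dot x=u$ and $y_k=\Phi_k^\top x$, Assumption 2 is persistency of excitation over $n$ samples. Assumption 3 says that the input can bend a level set in every way. It fails for state-affine systems, in particular for the flux equation in [16], and it is used only in the impossibility proof. Section 5 gives a finite rank test for it.

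Along trajectories in $\mathcal X$ and over bounded time spans, the flow and its inverse are defined on balls of fixed radius, with uniformly bounded derivatives of each order. By Assumption 2 and the inverse function theorem,
$$Z_k:=\big(h_j\circ\varphi_{j,k}-y_j\big)_{j=k-n+1,\dots,k}\tag{4}$$
is therefore a coordinate system on a ball of fixed radius around $x(k)$. It vanishes at $x(k)$, and the derivatives of $Z_k$ and $Z_k^{-1}$ of each order are bounded uniformly in $k$, the input and the trajectory.

Fix $s>1$ and define
$$w_i:=s^{i-1},\qquad p:=\lceil w_n\rceil,\qquad \|\xi\|:=\max_i|\xi_i|^{1/w_i},$$
$$\nu_i(s):=\#\{\alpha\in\mathbb Z_{\ge0}^{\,i-1}:\ \alpha\cdot w<w_i\},\qquad i=2,\dots,n.$$
The *weight* of $\xi^\alpha$ is $\alpha\cdot w$. A smooth function has weight at least $\omega$ if its Taylor series at $0$ contains no monomial of smaller weight. A local map $\Gamma$ is *weight-preserving* if $\Gamma(0)=0$, $D\Gamma(0)=I$, and each $\Gamma_i$ has weight at least $w_i$. Compositions of such maps are weight-preserving.

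Let $\mathcal P_i$ be the span of the monomials of degree at least two and weight less than $w_i$. They involve only $\xi_1,\dots,\xi_{i-1}$. We have $\mathcal P_1=\{0\}$, and $\dim\mathcal P_i=\nu_i(s)-i$ for $i\ge2$. A *chart* is a map
$$\Psi(\xi)=c+J\big(\xi+g(\xi)\big),\qquad \det J\neq0,\quad g_i\in\mathcal P_i .$$
We call $c$ its center. A chart has a polynomial inverse because $g$ is strictly triangular. The number of its coefficients is
$$N(s):=n+n^2+\sum_{i=2}^n\big(\nu_i(s)-i\big).\tag{5}$$

**Lemma 1** (*Reduction*). Every smooth local diffeomorphism $\Theta$ defined near $0\in\mathbb R^n$ factors uniquely as $\Theta=\Psi\circ\Gamma$, with $\Psi=:\mathcal R(\Theta)$ a chart and $\Gamma$ weight-preserving. The chart depends smoothly on the $p$-jet of $\Theta$. Moreover,
$$\|\Gamma(\xi)\|\le C\|\xi\|\quad\text{near }0,\tag{6}$$
uniformly over maps $\Theta$ on a fixed ball with given bounds on $D\Theta(0)^{-1}$ and on the derivatives up to order $p+1$. For every local diffeomorphism $\varphi$ defined near $\Theta(0)$,
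$$\mathcal R(\varphi\circ\Theta)=\mathcal R\big(\varphi\circ\mathcal R(\Theta)\big).\tag{7}$$

**Proof.** Necessarily $c=\Theta(0)$ and $J=D\Theta(0)$. With $\bar\Theta:=J^{-1}(\Theta-c)$, the factorization reads
$$\Gamma_i=\bar\Theta_i-g_i(\Gamma_1,\dots,\Gamma_{i-1}).$$
Suppose that $\Gamma_1,\dots,\Gamma_{i-1}$ have been found, and let $\pi_i$ extract the part of a Taylor series that lies in $\mathcal P_i$. Since $\bar\Theta_i=\xi_i+O(|\xi|^2)$, the function $\Gamma_i$ has weight at least $w_i$ if and only if
$$\pi_i\big[g_i(\Gamma_1,\dots,\Gamma_{i-1})\big]=\pi_i\bar\Theta_i .$$
The left side is linear in $g_i$ and sends each monomial to itself plus terms of higher degree. Hence there is exactly one solution, and it is polynomial in the $p$-jet of $\bar\Theta$.

For $\|\xi\|\le1$ we have $|\xi^\alpha|\le\|\xi\|^{\alpha\cdot w}$ and $|\xi|^{p+1}\le C\|\xi\|^{w_n}$. Taylor's formula for $\Gamma=\Psi^{-1}\circ\Theta$ then gives $|\Gamma_i(\xi)|\le C\|\xi\|^{w_i}$, which is (6). Finally, if $\varphi\circ\Psi=\Psi'\circ\Gamma'$, then $\varphi\circ\Theta=\Psi'\circ(\Gamma'\circ\Gamma)$, and (7) follows from uniqueness. $\square$

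In the next lemma, $\varphi^u$ is the flow over one sampling period with input $u$.

**Lemma 2** (*Bending a level set*). Let Assumptions 1–3 hold. Let $\mathcal J$ be a compact set of $p$-jets at $0$ of local immersions $\sigma:\mathbb R^{n-1}\to\mathbb R^n$ such that $\sigma(0)\in\mathcal X$ and some $h_k\circ\sigma$ is constant. For every $\theta>0$ there is $\rho>0$ with the following property. Each $\sigma$ in $\mathcal J$ admits an input $\bar u$ such that every $p$-jet within distance $\rho$ of that of $\varphi^{\bar u}\circ\sigma$ is the $p$-jet of $\varphi^u\circ\sigma$, for an input $u$ that depends continuously on the jet in the supremum norm. These inputs are piecewise constant, with $|u|\le1$ and $|u-\bar u|\le\theta$.

**Proof.** System (1) induces a control-affine system on the space of $p$-jets, whose dimension we call $d$. A field $X$ induces the field whose value at $\sigma$ is the $p$-jet of $X\circ\sigma$, and this correspondence preserves brackets. Add time as a coordinate. By Assumption 3, the fields $V_a$ induced by $\partial_t+f(\cdot,a)$, $|a|<1$, generate a Lie algebra of full rank $d+1$ at $\sigma$.

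We use Krener's construction [10]: for a bracket-generating family in dimension $d+1$, there are $d+1$ members and arbitrarily small positive durations at which the composition of their flows has full rank with respect to the durations. Let $V_{a_1},\dots,V_{a_{d+1}}$ be such members, and let $\bar u$ be the corresponding piecewise constant input, extended by zero to $[0,1]$.

The differences of consecutive derivatives with respect to the durations are $d$ independent vectors with no time component. Each is obtained by transporting $V_{a_i}-V_{a_{i+1}}$ from a switching time with the linearized flow. Each is therefore a limit of responses of the linearized system to short input pulses. Consequently there are pulses $v_1,\dots,v_d$ such that the final jet produced by $\bar u+\sum_l\lambda_lv_l$ has an invertible derivative in $\lambda$ at $\lambda=0$. The implicit function theorem gives the claim near $\sigma$, and a finite cover of $\mathcal J$ gives a uniform $\rho$. $\square$

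**Lemma 3** ([5, Theorem B]). If $N<\nu$, every continuous map $[-1,1]^\nu\to\mathbb R^N$ is constant on some compact connected set that meets two opposite faces of the cube.

## 4 Main Result

We replace the linear manifold of [16] by the relation $x=\Psi(\xi)$. The chart $\Psi$ is the state of the observer. The vector $\xi$ is virtual: it is defined by this relation and is never computed.

*Observer of order $s$.* Between samples,
$$\dot\Psi=\frac{d}{d\lambda}\Big|_{\lambda=0}\mathcal R\big(\Psi+\lambda f(\Psi,u)\big),\qquad \hat x=\Psi(0).\tag{8}$$
At the sample $k$, with $\Xi:=\Psi^{-1}$,
$$\Psi^+=\mathcal R(\Upsilon^{-1}),\qquad \Upsilon:=\big(\Xi_2,\dots,\Xi_n,\ h_k-y_k\big),\tag{9}$$
where $\Upsilon$ is inverted on a small ball around $\hat x$. The equations are switched on at a fixed time $k_0$, after the start-up phase described in the proof. $\square$

Equation (8) is a smooth differential equation in the $N(s)$ coefficients, and it contains $\dot{\hat x}=f(\hat x,u)$. By (7), its solution is $\Psi_t=\mathcal R(\varphi_{t,k}\circ\Psi_k)$. The update (9) discards the least accurate coordinate and appends the new measurement.

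**Proposition 1.** Consider system (1) under Assumptions 1 and 2.

**(i)** There is $N_0$, depending only on the system, such that for every $s>1$ the observer (8), (9) with its start-up has order $s$ on $\mathcal X$ and uses $\max\{N_0,N(s)\}$ states.

**(ii)** Let Assumption 3 hold as well, let $s>1$, and let $N<\nu_n(s)$. There are $\kappa_0>0$ and $\varepsilon_0\in(0,1)$, depending only on the system and on $s$, such that for every $N$-state observer some $x(0)\in\mathcal X$ and some piecewise constant input give
$$|\hat x(k)-x(k)|\ge\kappa_0\,\varepsilon_0^{\,s^k}\qquad\text{for all }k\ge1.\tag{10}$$

**(iii)** Under Assumptions 1–3, for all sufficiently large $N$,
$$\big((n-1)!\,N\big)^{\frac2{n(n-1)}}-C_n\ \le\ s_N\ \le\ \big((n-1)!\,N\big)^{\frac2{n(n-1)}},\tag{11}$$
where $C_n$ depends only on $n$, and one can take $C_2=4$. The upper bound holds for every $N\ge1$.

**Proof of (i).**

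*Step 1: start-up.* Let $\Lambda$ be a Lipschitz constant on $\mathcal X$ for the flow over $n$ periods and for the map from a state to its next $n$ samples. Put $\mu:=\delta/(4\Lambda^2)$, and fix a $\mu$-net $a_1,\dots,a_L$ of the unit ball.

Suppose that $|\hat x(k)-x(k)|\le\varepsilon$. Start $L$ copies of the model at the projections of the points $\hat x(k)+\varepsilon a_l$ onto $\mathcal X$, and accumulate their squared output errors over $n$ samples. One copy starts within $\mu\varepsilon$ of $x(k)$. The copy with the smallest output error therefore starts within $\Lambda\mu\varepsilon/\delta$ of $x(k)$, by Assumption 2. At time $k+n$ its error is at most $\varepsilon/4$.

We repeat this procedure a fixed number of times, beginning with $\varepsilon=\operatorname{diam}\mathcal X$ and halving $\varepsilon$ each time. Any prescribed accuracy is reached with $L(n+1)$ states, a number that does not depend on $s$.

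For $n$ further samples we run the model from this estimate, together with $\dot K=-K\,\partial_xf(\hat x,u)$, where $K\in\mathbb R^{n\times n}$ is initially zero. At each sample we delete the first row of $K$ and append $\nabla h_k(\hat x)^\top$. At the final time $k_0$, the matrix $K$ is as close as desired to $K^*_{k_0}$, where $K_k^*:=DZ_k(x(k))$. We set $c=\hat x$, $J=K^{-1}$ and $g=0$.

*Step 2: the error recursion.* Suppose for the moment that the coefficients of $\Psi$ and $J^{-1}$ stay bounded and that $|\hat x-x|$ stays small. Let $\xi:=\Psi^{-1}(x)$. For $t\in[k,k+1)$ we have $\varphi_{t,k}\circ\Psi_k=\Psi_t\circ\Gamma$ with $\Gamma$ weight-preserving. Hence $\xi(t)=\Gamma(\xi(k))$, and $\|\xi(t)\|\le C\|\xi(k)\|$ by (6).

At a sample, $\Upsilon(x)=(\xi_2,\dots,\xi_n,0)$. Since $w_{i+1}=sw_i$,
$$\|\Upsilon(x)\|=\max_{i<n}|\xi_{i+1}|^{1/w_i}\le\|\xi\|^s .$$
The new value of $\xi$ is the image of $\Upsilon(x)$ under another weight-preserving map. With $e_k:=\|\xi(k)\|$, we obtain a constant $C_*\ge1$ such that
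$$e_{k+1}\le C_*e_k^{\,s},\qquad |\hat x(t)-x(t)|\le C_*e_k\quad\text{for }t\in[k,k+1).\tag{12}$$

*Step 3: the coefficients stay bounded.* Define the ideal chart $\Psi_k^*:=\mathcal R(Z_k^{-1})$. Its center is $x(k)$, and its nonlinear coefficients have norm at most $B-1$ for some constant $B$. Call a chart at time $k$ *good* if $|J^{-1}-K_k^*|\le\rho_0$ and its nonlinear coefficients have norm at most $B$.

First take a good chart whose center is exactly $x(k)$. The center remains exact, and $J^{-1}$ follows the linear recursion of Step 1, as does $K^*$. For small $\rho_0$, the next $n$ updates are therefore well defined, with uniformly bounded coefficients and $J^{-1}$. We claim that
$$\Psi_{k+n}=\Psi^*_{k+n}.\tag{13}$$

Use the flow to regard all functions of the state as functions of the coordinates $Z:=Z_{k+n}$. After the sample $j$, give the label $j-n+i$ to the function $\Xi_i$. We show that a function with label $l$ always has weight at least $s^{l-k-1}$ in $Z$.

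- The initial functions have labels $l\le k$ and vanish at the true state, so their weight is at least one.
- The function appended at the sample $k+i$ is the $i$-th component of $Z$, which has weight $s^{i-1}$.
- Every other change replaces the current $n$-tuple of functions by its composition with a weight-preserving map. The asserted weights of the tuple are proportional to $(w_1,\dots,w_n)$, so they are preserved. So are the differentials at the true state.

At time $k+n$ the labels are $k+1,\dots,k+n$. Hence $\Xi\circ Z^{-1}$ is weight-preserving. Since $Z^{-1}=\Psi_{k+n}\circ(\Xi\circ Z^{-1})$, the uniqueness in Lemma 1 proves (13).

The $n$ flows and updates are smooth maps of the coefficients, with uniformly bounded derivatives near the charts just considered. Hence there is $d_0>0$ such that, for every good chart with $|c-x(k)|\le d_0$, they remain well defined, (12) holds during these $n$ periods, and
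$$|\Psi_{k+n}-\Psi^*_{k+n}|\le C\,|c-x(k)|,\tag{14}$$
where the left side is the distance between coefficients. After decreasing $d_0$, the chart at time $k+n$ is good again.

*Step 4: conclusion.* Make the start-up long enough that the chart at $k_0$ is good, $C_*e_{k_0}\le d_0$, and $C_*^{1/(s-1)}e_{k_0}\le1/2$. Induction over blocks of $n$ periods shows that $e_k$ is nonincreasing, that Step 3 applies to every block, and that
$$C_*^{1/(s-1)}e_k\le2^{-s^{k-k_0}},\qquad k\ge k_0.$$
Before $k_0$ the estimate lies in $\mathcal X$. Together with (12), this proves (3). $\square$

**Proof of (ii).** We construct a set of states that the observer cannot tell apart, and we renew it in every period.

*Step 1: constants.* Let $A$ be the set of the $\nu_n(s)$ multi-indices $\alpha\in\mathbb Z_{\ge0}^{n-1}$ with $\alpha\cdot w<w_n$. Put
$$q_\gamma(\zeta'):=\sum_{\alpha\in A}\gamma_\alpha\zeta'^{\,\alpha},\qquad\gamma\in[-1,1]^A,\quad\zeta'\in[-1,1]^{n-1}.$$
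By equivalence of norms, there is $\beta>0$ such that
$$|\gamma-\gamma'|_\infty=2\quad\Longrightarrow\quad\max_{|\zeta'|_\infty\le1/4}|q_\gamma(\zeta')-q_{\gamma'}(\zeta')|\ge\beta.\tag{15}$$
Let $\ell$ be a common Lipschitz constant of the $q_\gamma$ for the norm $|\cdot|_\infty$. Choose $\kappa>0$ with $3\kappa\le1/4$ and $3\kappa(\ell+1)\le\beta/4$. Define
$$\varepsilon_k:=\varepsilon_0^{\,s^k},\qquad r_{k,i}:=\kappa^{\,n-i}\varepsilon_k^{\,w_i},\qquad i=1,\dots,n.$$
The symbol $o(\cdot)$ refers to $\varepsilon_0\to0$, uniformly in $k$ and in the observer. For $i<n$,
$$r_{k+1,i}=\kappa\,r_{k,i+1},\qquad r_{k,i+1}=o(r_{k,i}).\tag{16}$$

*Step 2: the induction hypothesis.* We choose a nominal input $\bar u$ period by period, with $\bar u=0$ at negative times, and write $\bar\varphi$ for its flow. All actual inputs will be within $\theta$ of $\bar u$. At time $k$ we use the functions
$$Y_i:=h_{k-n+i}\circ\bar\varphi_{k-n+i,\,k},\qquad i=1,\dots,n.$$
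Up to additive constants, $Y$ is a small perturbation of (4). Fix $\theta$ so small that $Y$ is a coordinate system, with the same kind of uniform bounds as (4), around the endpoint of any actual trajectory that has been in $\mathcal X$ for $n-1$ periods.

We construct points $c_k$, observer states $z_k$, and sets
$$\mathcal D_k:=\{x:\ Y_n(x)=Y_n(c_k),\ \ |Y_i(x)-Y_i(c_k)|\le r_{k,i}\ \text{ for }i<n\},$$
taken inside the coordinate ball. The induction hypothesis is that every point of $\mathcal D_k$ is reached by an actual trajectory with $x(j)\in\mathcal D_j$ and $z(j)=z_j$ for $0\le j\le k$.

To begin, start the unforced system at an interior point of $\mathcal X$ at time $1-n$, and let $c_0$ be its state at time $0$. For small $\varepsilon_0$, all points of $\mathcal D_0$ lie in $\mathcal X$ and have an unforced past in $\mathcal X$ on $[1-n,0]$. This past serves only to define coordinates, since the observer starts at time $0$. All points of $\mathcal D_0$ give the same $y_0$, and hence the same $z_0$.

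*Step 3: bending $\mathcal D_k$.* Write $r_i:=r_{k,i}$, and parametrize the level set containing $\mathcal D_k$ by
$$\sigma(\eta):=Y^{-1}\big(Y(c_k)+(\eta,0)\big),\qquad \eta\in\mathbb R^{n-1}.$$
The $p$-jets of these maps lie in a fixed compact set. Lemma 2 provides the nominal input on $[k,k+1]$. For states at time $k+1$ we use the scaled coordinates
$$\zeta_i(x):=\frac{Y_i(\bar\varphi_{k,k+1}(x))-Y_i(c_k)}{r_i},\qquad\zeta=(\zeta',\zeta_n).$$

The polynomial $P_\gamma(\eta):=r_n\,q_\gamma(\eta_1/r_1,\dots,\eta_{n-1}/r_{n-1})$ has degree at most $p$. Its coefficient of $\eta^\alpha$ is $O(\varepsilon_k^{\,w_n-\alpha\cdot w})$, which is $o(1)$ by the definition of $A$. For small $\varepsilon_0$, Lemma 2 therefore gives inputs $u_\gamma$, continuous in $\gamma$, whose flows $\varphi^\gamma$ over the period satisfy
$$Y\big(\bar\varphi_{k,k+1}\circ\varphi^\gamma\circ\sigma(\eta)\big)-Y(c_k)=\big(\eta,P_\gamma(\eta)\big)+O(|\eta|^{p+1}).$$

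On $\mathcal D_k$ we have $|\eta|\le C\varepsilon_k$, so the remainder is $o(r_n)$ because $p\ge w_n$. The first $n-1$ components form a map $\eta+O(|\eta|^{p+1})$ with uniformly bounded derivatives. It has a local inverse of the same form, which is continuous in $\gamma$. Consequently $\varphi^\gamma(\mathcal D_k)$ contains a graph
$$\zeta_n=\tilde q_\gamma(\zeta'),\qquad|\zeta'|_\infty\le\tfrac12,\tag{17}$$
where $\tilde q_\gamma(\zeta')$ is continuous in $(\gamma,\zeta')$ and $\tilde q_\gamma=q_\gamma+o(1)$ uniformly.

*Step 4: what the observer loses.* Starting from $z_k$, the state $z((k+1)^-)$ is a continuous function of $\gamma\in[-1,1]^A$ alone. Since $N<\nu_n(s)$, Lemma 3 shows that it is constant on a compact connected set $\mathcal F_k$ that contains two points $\gamma,\gamma'$ with $|\gamma-\gamma'|_\infty=2$.

Let $\zeta'^\circ$ attain the maximum in (15), and let $\zeta_n^\circ$ be the mean of $q_\gamma$ and $q_{\gamma'}$ at that point. By the choice of $\kappa$, the cube
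$$\mathcal C:=\{\zeta:\ |\zeta-\zeta^\circ|_\infty\le3\kappa\}$$
lies over $|\zeta'|_\infty\le1/2$ and between the graphs of $q_\gamma$ and $q_{\gamma'}$, with a margin of $\beta/4$. For small $\varepsilon_0$ it also lies between the graphs of $\tilde q_\gamma$ and $\tilde q_{\gamma'}$.

By the intermediate value theorem on $\mathcal F_k$, each point of $\mathcal C$ lies on the graph (17) for some parameter in $\mathcal F_k$. Thus the whole $n$-dimensional cube is reached from $\mathcal D_k$ with one and the same observer state.

*Step 5: the next sample.* Let $x^\circ$ be the state with $\zeta=\zeta^\circ$. Consider the states $x$ in its coordinate ball with
$$h_{k+1}(x)=h_{k+1}(x^\circ),\qquad|\zeta_i(x)-\zeta_i^\circ|\le3\kappa,\quad i=2,\dots,n.\tag{18}$$
Up to additive constants, the coordinates $Y$ at time $k+1$ are $(r_2\zeta_2,\dots,r_n\zeta_n,h_{k+1})$. Their uniform invertibility gives $|x-x^\circ|\le Cr_2=o(r_1)$. Hence $|\zeta_1(x)-\zeta_1^\circ|\le3\kappa$ for small $\varepsilon_0$, and the set (18) lies in $\mathcal C$. All its points give the same sample, and therefore the same $z_{k+1}$ and $\hat x(k+1)$.

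By (16), the set (18) is a box with half-sides $3r_{k+1,i}$, $i<n$, in the new coordinates. Take the two sub-boxes with half-sides $r_{k+1,i}$ whose centers are displaced by $\pm2r_{k+1,1}$ in the first coordinate. They are at distance at least $2r_{k+1,1}/C$ from each other, so one of them is at distance at least $r_{k+1,1}/C$ from $\hat x(k+1)$. Call it $\mathcal D_{k+1}$. This completes the induction.

*Step 6: a single trajectory.* For each $k$, the points $(x(0),\gamma_0,\gamma_1,\dots)$ of the compact space $\mathcal D_0\times\prod_j\mathcal F_j$ for which $x(j)\in\mathcal D_j$ for all $j\le k$ form a nonempty closed set. These sets are nested, so they have a common point. Its trajectory satisfies (10) with $\kappa_0=\kappa^{n-1}/C$. $\square$

**Proof of (iii).** The simplex $\{a\in\mathbb R_{\ge0}^{i-1}:a\cdot w<w_i\}$ has volume $s^{i(i-1)/2}/(i-1)!$. The unit cubes based at its lattice points cover it. They lie in its dilation by the factor $s/(s-1)$, because $w_1+\dots+w_i\le w_is/(s-1)$. Therefore
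$$\frac{s^{i(i-1)/2}}{(i-1)!}\le\nu_i(s)\le\Big(\frac s{s-1}\Big)^{i-1}\frac{s^{i(i-1)/2}}{(i-1)!}.\tag{19}$$

Put $b:=n(n-1)/2$. If $s^b>(n-1)!\,N$, then $\nu_n(s)>N$, and (10) excludes every order larger than $s$. This gives the upper bound in (11).

For $s\ge2$, (5) and (19) give
$$N(s)\le\frac{s^b+C_ns^{b-1}}{(n-1)!}\le\frac{(s+C_n)^b}{(n-1)!},$$
and the lower bound follows from (i). For $n=2$ we have $N(s)=\lceil s\rceil+4$, so $s=N-4$ is achievable. $\square$

**Remark 2.** The constants in (10) do not depend on the observer. Whatever the gains, guaranteeing an accuracy $\epsilon$ takes at least $(\log\log(1/\epsilon)-C)/\log s$ samples. In particular, under Assumptions 1–3 no observer (2) converges in finite time, and the tunability of the KRE is lost. By contrast, when the dynamics are affine in $x$ and the outputs are linear, $g$ stays zero and every $\Gamma$ is the identity. The update (9) then makes $\xi$ vanish after $n$ samples.

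**Remark 3.** All trajectories retained in the proof of (ii) share the samples $y_j$ and the values $z(j^-)$, $z(j)$. Thus (10) remains true if $F$, $G$ and $H$ may depend arbitrarily on all earlier values of these quantities. It therefore applies to moving-horizon and full-information estimators with unlimited storage, whenever the input of each period reaches them only through $N$ continuously preintegrated numbers.

**Remark 4.** The observer in (i) tolerates small output noise. By (12) and (14), its noise-free map over $2n$ periods sends a chart at a small distance $\epsilon$ from $\Psi_k^*$ to within $C\epsilon^s$ of $\Psi^*_{k+2n}$. The derivative of this map at $\Psi_k^*$ is therefore zero, and the map is $\tfrac12$-Lipschitz on a ball of fixed radius. Noise bounded by $d$ changes the map by at most $Cd$.

For sufficiently small $d$, the start-up still halves the error bound at each stage, so a long enough start-up followed by $n$ updates brings the chart into this ball. From then on, the noisy solution stays within $Cd$ of the noise-free solution issued from the same chart. Hence (3) holds with an additional term $Cd$. The constant and the admissible noise level depend on $s$.

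## 5 Examples

### 5.1 The forced Duffing oscillator

Consider
$$\dot x_1=x_2,\qquad\dot x_2=-x_1-x_1^3-x_2+u,\qquad y_k=x_1(k\tau).$$
The convex function $W=\frac14x_1^4+\frac34x_1^2+\frac12x_1x_2+\frac12x_2^2$ satisfies
$$\dot W=-\tfrac12\big(x_1^2+x_1^4+x_2^2\big)+\big(x_2+\tfrac12x_1\big)u,$$
so every sufficiently large sublevel set verifies Assumption 1. The difference $\Delta$ of two solutions in such a set obeys $\Delta_1(\tau)=\Delta_1(0)+\tau\Delta_2(0)+O(\tau^2|\Delta(0)|)$. Assumption 2 thus holds for small $\tau$.

For Assumption 3, let $X_E:=(\partial_2E,-\partial_1E)$, and let $\mathcal V$ be the space of polynomials $E$ with $X_E\in\mathfrak g$. It contains $x_1$ and is closed under Poisson brackets. It is also closed under the Lie derivative $L_{f_0}$, because $[f_0,X_E]=X_{L_{f_0}E+E}$.

Applying $L_{f_0}$ gives $x_2,x_1^3\in\mathcal V$, and their bracket gives $x_1^2$. Applying $L_{f_0}$ again gives $x_1x_2$ and $x_1^2x_2$. Since $\{x_1^j,x_1^2x_2\}=jx_1^{j+1}$, all powers of $x_1$ lie in $\mathcal V$. Then $L_{f_0}(x_1x_2)$ gives $x_2^2$, and repeated brackets with $x_2^2$ give all monomials.

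Finally, on the line $x_1=c$, the polynomial $E=E_0(x_2)+(x_1-c)E_1(x_2)$ gives $X_E=(E_0',-E_1)$, whose jet is arbitrary. Proposition 1 yields
$$N-4\le s_N\le N$$
for large $N$. Asymptotically, each additional state buys one order of convergence.

### 5.2 A rank test in any dimension

Assumption 3 holds if, at every point of $\mathcal X$, the fields in $\mathfrak g$ realize all $2$-jets of vector fields. To see this, center the coordinates at the point. For $j\ne i$,
$$[x_i^2\partial_i,\,x^\alpha\partial_i]=(\alpha_i-2)\,x_ix^\alpha\partial_i,\qquad[x_ix_j\partial_i,\,x^\alpha\partial_i]=(\alpha_i-1)\,x_jx^\alpha\partial_i,$$
$$[x_i^2\partial_j,\,x_ix_j\partial_i]=x_i^3\partial_i-2x_i^2x_j\partial_j .$$
For $l\ge2$, the first two identities produce every monomial field of degree $l+1$ from fields of degrees $2$ and $l$, except $x_i^3\partial_i$, which the third supplies. By induction, every homogeneous field is the leading term of an element of $\mathfrak g$, so all jets are realized.

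For an example in dimension $n$, let $\mathcal X$ be the unit ball and $f_0=-x$. Let $f_1,\dots,f_m$ be a basis of the polynomial fields of degree at most two, multiplied by a small constant, and let $h_k$ read the coordinates in turn. The ball is invariant. The map from the state to $n$ consecutive samples is $C^1$-close to an invertible linear map, which gives Assumption 2, and the rank test holds. Thus (11) is realized in every dimension $n\ge2$.

## 6 Conclusion

For systems with a sampled scalar output that satisfy Assumptions 1–3, we have determined the best convergence order of an observer with many states up to an additive constant. Speed is limited by the number of states that process the input, and gains cannot replace them. A weighted polynomial version of the virtual invariant manifold reaches this limit.

The sharp law does not cover vector outputs, excitation windows longer than $n$ samples, or nonlinear systems that violate Assumption 3. Finding the optimal order in those cases, and the best noise gain at a given order, is left open.
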